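# False discoveries from rotating the branches of a tree

Claude

*Autonomous unpublished manuscript*

A binary tree with $n$ leaves can be drawn in $2^{n-1}$ ways. Multiscale tests for association between a tree and a response, such as treeSeg, use one drawing, which must be chosen without looking at the response. Here, we determine what can happen when it is chosen afterward. On every tree, rotating branches turns pure noise into at least $n^{1/2-o(1)}$ reported changes, and this is sharp for balanced trees. One measure of imbalance gives the order of the largest attainable log likelihood ratio on every tree. In Aldous's beta-splitting family there is a discontinuous transition at $\beta=-1$, the value that best fits empirical phylogenies. There the largest log likelihood ratio jumps from $2\log n$ to $\kappa_*\log n$, with an explicit constant $\kappa_*\approx 6.23$, and the number of false changes jumps to $n^{1-1/\kappa_*+o(1)}$. These constants give thresholds that are valid for all drawings at once.

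tip ordering | multiscale testing | beta-splitting trees | Spitzer's identity

Swapping the two branches at an inner node changes the order of the leaves but not the tree. In practice the order is often guided by the data. Standard algorithms rotate a dendrogram to place similar samples side by side (1) or to match an external ranking (2, 3). Simulations have shown that optimized drawings can give a misleading impression of agreement between two trees (4).

The order also enters formal inference. The treeSeg method of Behr et al. (5) lays the leaves on a line and applies multiscale tests (6, 7). It returns a lower confidence bound for the number of active nodes, the nodes at which the response distribution changes. The guarantee holds for any ordering that is independent of the responses. Behr et al. fix a standard ordering in their software and find by simulation that random rotations matter little. They also discuss signal-dependent orderings and aggregation over random ones.

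We ask what happens when independence is dropped: how many active nodes can rotation alone produce from pure noise? For a fixed ordering, the largest log likelihood ratio (LR) of an interval is about $\log n$, a law of Erdős–Rényi type (8, 9). We know of no earlier result on the maximum over all orderings. We find its order for every tree, and its leading constant for balanced trees and for the critical beta-splitting tree (10–12).

> **Significance**
>
> Rotating a dendrogram is usually regarded as cosmetic. We show that if a scan is run on the rotated leaves, rotation can create polynomially many false discoveries on any tree. The damage depends on tree shape, and it is much larger for the shapes typical of real phylogenies than for coalescent trees. We also determine how far the significance threshold must be raised to make every rotation harmless.

## Results

Suppose the responses are independent and identically distributed, either Bernoulli or Gaussian, so that no node is active. Let $\Lambda$ be the largest log LR of any interval in any ordering. Let $K$ be the largest number of active nodes that treeSeg reports in any ordering. Table 1 gives their growth, and precise statements are in *Methods*.

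**Table 1. Worst-case effect of rotation under the null hypothesis**

| Tree | $\Lambda$ | $K$ |
|---|---|---|
| Any tree | order $\log n+W$, and at least $(2-o(1))\log n$ | at least $n^{1/2-o(1)}$ |
| Perfect, or $\beta>-1$ (includes Yule and coalescent) | $\sim2\log n$ | $n^{1/2+o(1)}$ |
| $\beta=-1$ | $\sim\kappa_*\log n$, $\kappa_*\approx6.23$ | $n^{0.839\ldots+o(1)}$ |
| $-2<\beta<-1$ (includes uniform) | order $n^{-1-\beta}$ | $n^{1-o(1)}$ |

**Arbitrary Trees.** Any two disjoint clades can be rotated next to each other, which adds their evidence. This doubles the fixed-order value, much as allowing shifts doubles the longest match between two sequences (13).

A second mechanism acts along a single lineage. The clades that branch off it can be sent left or right at will, so the favorable ones can be gathered into one interval. The gain is governed by $W$, the largest number of clades of comparable size that branch off one lineage. Up to constants, these two mechanisms account for all of $\Lambda$ (Theorems 1 and 2).

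**Random Trees.** Published phylogenies are well described by the beta-splitting model with $\beta$ near $-1$ (10, 14). At exactly this value the two mechanisms have the same order, and the constant is

$$\kappa_*=\min_{\gamma>0}\frac{2(1+\gamma)}{1-e^{-H(\gamma)}}\approx6.23,\qquad H(\gamma)=\int_0^1\frac{1-t^\gamma}{1-t}\,dt. \tag*{[1]}$$

The minimum is attained at $\gamma\approx0.78$. The constant is the same for Gaussian responses and for every Bernoulli success probability (Theorem 3).

The reason is as follows. In the natural time scale, a lineage of this tree sheds clades of size $j$ at rate $1/j$ (12). These are also the weights in Spitzer's identity for the maximum of a random walk (15). The evidence gathered per unit time therefore has, asymptotically, the law of the all-time maximum of a log LR walk. For nearby alternatives that law is standard exponential, so evidence accumulates as a gamma process. Optimizing over lineages gives Eq. **1**. A related variational formula, without responses, gives the height of this tree (16).

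## Discussion

Our results do not contradict the guarantee in ref. 5. They show that its independence condition is needed on every tree. If the ordering cannot be fixed in advance, the Corollary gives a safe threshold. At small scales it is twice the usual log LR threshold on balanced trees and about 6.23 times that threshold on critical ones.

The results are asymptotic and concern the worst ordering. We have not analyzed particular rules, such as sorting branches by mean response. We also do not determine second-order terms, which may matter at practical sample sizes. For a given tree and null distribution, $\Lambda$ can be approximated in nearly linear time by Eq. **S3** and hence simulated.

## Methods

**Model Assumptions.** Let $T$ be a rooted binary tree with $n$ leaves. For a node $v$, write $T(v)$ for its subtree, $\mathrm{Off}(v)$ for its set of leaves (a clade), and $|v|=|\mathrm{Off}(v)|$. An ordering $\sigma$ orients each inner node by choosing its left child. An interval is a set of consecutive leaves. The clades *hanging off* a downward path are those of the siblings of its nodes, the top node excepted.

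Let $W=W(T)$ be the maximum, over root-to-leaf paths and integers $i\ge0$, of the number of hanging clades with size in $[2^i,2^{i+1})$. Thus $W=1$ for a perfect tree and $W=n-1$ for a caterpillar. The height satisfies $h(T)\le W(1+\log_2n)$.

**Model 1.** Let $P_r$ be either $\mathrm{Bern}(r)$ with $r\in\Theta=(0,1)$, or $N(r,1)$ with $r\in\Theta=\mathbb R$. The responses $Y_i\sim P_{p_i}$ are independent. As in Model 1 of ref. 5, a vector $p$ with $k(p)=k$ active nodes has the form $p_i=p_0+\sum_{j\le k}c_j\mathbb 1\{i\in\mathrm{Off}(v_j)\}$, where the $v_j$ may be any nodes, including leaves. Unless stated otherwise, the null hypothesis $p\equiv p_0$ holds, with $p_0$ fixed.

For a set $A$ of leaves put

$$L(A;t)=\sup_{r\in\Theta}\sum_{i\in A}\log\frac{dP_r}{dP_t}(Y_i),\qquad L(A)=L(A;p_0).$$

Fix a critical value $q\in\mathbb R$ and a minimal length $1\le\ell=n^{o(1)}$. This covers both $\ell=1$ and polylogarithmic cutoffs as in ref. 6. The treeSeg estimate $\hat k^\sigma$ is the least $k(\tilde p)$ among vectors $\tilde p$ such that

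$$\sqrt{2L(I;t)}\le\sqrt{2\log(en/|I|)}+q \tag*{[2]}$$

for every $\sigma$-interval $I$ with $|I|\ge\ell$ on which $\tilde p$ has a constant value $t$.

In the beta-splitting tree with parameter $\beta>-2$ (10), a clade of size $m$ splits into sizes $(i,m-i)$ with probability

$$\pi_m(i)\propto\frac{\Gamma(i+\beta+1)\,\Gamma(m-i+\beta+1)}{\Gamma(i+1)\,\Gamma(m-i+1)},\qquad1\le i<m,$$

and the two parts continue independently. The cases $\beta=0$ and $\beta=-3/2$ give the Yule and uniform trees. Under the null hypothesis, the responses are independent of the tree.

**Multiscale Segmentation over All Orderings.** We study

$$\Lambda=\max_\sigma\ \max_{I\text{ a }\sigma\text{-interval}}L(I),\qquad K=\max_\sigma\hat k^\sigma .$$

We write "whp" for "with probability tending to one as $n\to\infty$." Theorems 1 and 2 hold along every sequence of trees, and hence uniformly in the tree. The first shows that no tree is safe.

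**Theorem 1.** *For every $\varepsilon>0$, whp $\Lambda\ge(2-\varepsilon)\log n$ and $K\ge n^{1/2-\varepsilon}$.*

The next theorem gives the order of $\Lambda$ on every tree and shows that Theorem 1 is sharp.

**Theorem 2.** *There is $c>0$, and for each $\varepsilon>0$ there is $C_\varepsilon<\infty$, neither depending on the tree, such that whp*

$$c(\log n+W)\le\Lambda\le(2+\varepsilon)\log n+C_\varepsilon W .$$

*If $W=o(\log n)$, then $\Lambda/\log n\to2$ and $\log K/\log n\to1/2$ in probability.*

For beta-splitting trees there are three regimes.

**Theorem 3.** *Let $T$ be a beta-splitting tree.*

*(a) Put $\kappa=2$ if $\beta>-1$, and $\kappa=\kappa_*$ if $\beta=-1$. Then, in probability,*

$$\frac{\Lambda}{\log n}\to\kappa,\qquad\frac{\log K}{\log n}\to1-\frac1\kappa .$$

*(b) If $-2<\beta<-1$, then $\Lambda/n^{-1-\beta}$ and its reciprocal are bounded in probability, and $\log K/\log n\to1$ in probability.*

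The same constants restore the confidence statement, also away from the null hypothesis.

**Corollary.** *Let $T$ and $\kappa$ be as in Theorem 3a, or let $W=o(\log n)$ and $\kappa=2$. Fix $\varepsilon>0$ and replace Eq.* **2** *by*

$$L(I;t)\le\kappa\log(n/|I|)+\varepsilon\log n .$$

*If the true vector $p$ takes values in a fixed finite subset of $\Theta$, then whp $\hat k^\sigma\le k(p)$ for all $\sigma$ simultaneously. If instead Eq.* **2** *is replaced by $L(I;t)\le\kappa'\log n$ with $0<\kappa'<\kappa$, then $K\to\infty$ in probability under the null hypothesis.*

## SI Appendix

### A. Preliminaries

**Scores.** Let $\tau^2$ be the null variance of $Y_i$, and put

$$X(A)=\sum_{i\in A}(Y_i-p_0),\qquad s_r(A)=\sum_{i\in A}\log\frac{dP_r}{dP_{p_0}}(Y_i).$$

The function $r\mapsto s_r(A)$ is concave and vanishes at $p_0$. Its supremum $L(A)$ is attained at $p_0+X(A)/|A|$, possibly on the boundary of $\Theta$. The tangent at $p_0$ and Pinsker's inequality (a direct calculation in the Gaussian case) give

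$$s_r(A)\le\frac{(r-p_0)X(A)}{\tau^2},\qquad L(A)\ge\frac{X(A)^2}{2|A|}. \tag*{[S1]}$$

The event $\Omega=\{\max_i|Y_i-p_0|\le\log n\}$ holds whp. For $\varepsilon\in(0,1)$, let the *grid* consist of $p_0$ and the points $p_0\pm(1+\varepsilon)^i/n$, $i\ge0$, that lie in $\Theta$ within distance $\log n$ of $p_0$. It has $O(\log n)$ points. On $\Omega$, for large $n$, every nonempty $A$ has a grid point $r$ with

$$|r-p_0|\le|X(A)|/|A|,\qquad L(A)\le(1+\varepsilon)s_r(A)+1. \tag*{[S2]}$$

Indeed, if $|X(A)|/|A|\le1/n$, take $r=p_0$ and use Eq. **S1**. Otherwise take the last grid point strictly between $p_0$ and the maximizer, and use concavity.

**Intervals.** Let $x$ be a leaf below $v$. The leaves of $\mathrm{Off}(v)$ that precede $x$ form the union of the hanging clades placed to the left of the path from $v$ to $x$. Any subfamily of these clades can be placed there. Hence the largest score of a possibly empty initial segment of $\mathrm{Off}(v)$, over all orderings, is

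$$R_r(v)=\max_{x\in\mathrm{Off}(v)}\Big[s_r(\{x\})_++\sum_{B\text{ hanging off }v\to x}s_r(B)_+\Big].$$

By reflection the same holds for final segments. If $v$ has children $v_1,v_2$, then

$$R_r(v)=\max\big\{R_r(v_1)+s_r(\mathrm{Off}(v_2))_+,\ R_r(v_2)+s_r(\mathrm{Off}(v_1))_+\big\}. \tag*{[S3]}$$

An interval with at least two leaves is a final segment of one child of its last common ancestor, followed by an initial segment of the other. So the largest value of $s_r(I)_+$ is $\max_v[R_r(v_1)+R_r(v_2)]$. In particular, on $\Omega$,

$$\Lambda\le2(1+\varepsilon)\max_{r\in\text{grid}}R_r(\text{root})+1. \tag*{[S4]}$$

Conversely, disjoint clades $\mathrm{Off}(v)$ and $\mathrm{Off}(v')$ can be made adjacent by orienting only the nodes between $v$ and $v'$. A final segment of one and an initial segment of the other then form an interval. We call this *joining* them.

**Traps.** A *piece* is a node set $T(v)$ or $T(v)\setminus T(w)$, where $w$ is a proper descendant of $v$. Its leaves are the leaves of $T$ that it contains. Call an interval $I$ *high* if

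$$|I|\ge\ell,\qquad X(I)>0,\qquad\sqrt{2L(I)}>\sqrt{2\log(en)}+q,$$

and *low* if the same holds with $X(I)<0$. A piece is a *trap* if its nodes can be oriented so that, whatever is done elsewhere, its leaves contain both a high and a low interval.

**Lemma 1.** *If $T$ contains $N$ disjoint traps, then $K\ge N$.*

*Proof.* Orient all traps as required. If $\tilde p$ has fewer than $N$ active nodes, some trap contains none of them. A node outside a piece lies above all of its leaves or above none, so $\tilde p$ has a constant value $t$ on the leaves of this trap. If $t\le p_0$, the high interval has $L(I;t)=L(I)-s_t(I)\ge L(I)$ by Eq. **S1**, and so violates Eq. **2**. If $t\ge p_0$, the low interval does. ∎

### B. Proof of Theorem 1

A caterpillar has no two large disjoint clades, so we work with pieces.

**Lemma 2.** *Let $G$ be a piece with $m$ leaves and let $b\ge1$ be an integer.*

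*(a) $G$ contains at least $(m-b)/(4b)$ disjoint pieces whose numbers of leaves lie in $[b,2b)$.*

*(b) The leaves of any two disjoint pieces in $G$ can be made into one interval by orienting only nodes of $G$.*

*Proof.* (a) Assume $m\ge b$, and write $G=T(v)\setminus T(w)$, with $w$ possibly absent. Call a node of $G\cup\{w\}$ heavy if it is $w$, lies above $w$, or has size at least $b$. The heavy nodes form a tree with, say, $a$ terminal nodes. Its nodes with exactly one heavy child form at most $2a-1$ paths.

Each terminal node other than $w$ spans a piece of the required size. Cut each path from the top, making a cut whenever the nonheavy clades passed since the last cut total at least $b$ leaves. This gives further pieces of the required size, with fewer than $b$ leaves left over per path. If $N$ pieces are produced in all, then $N\ge a-1$, and

$$m\le2bN+(2a-1)b\le4bN+b.$$

(b) The leaves of a piece can be made an initial or a final segment of its top clade by orienting its own nodes. If neither top node lies below the other, join the two segments. Otherwise the second piece lies in the subtree removed from the first. Then follow the path down through both pieces. Put the clades belonging to the pieces on the left and the clades hanging between the pieces on the right. In both cases all oriented nodes lie in $G$, because $G$ is connected. ∎

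*Proof of Theorem 1.* Let $b=\lceil\ell\log^4n\rceil$, fix $a,\delta>0$, and let $G$ be a piece with at least $n^{a+\delta}$ leaves. By Lemma 2a and the pigeonhole principle, $G$ contains at least $n^{a+\delta-o(1)}$ disjoint pieces with a common number $j\in[b,2b)$ of leaves.

Cramér's theorem (ref. 17, section XVI.7) gives $\mathbf P(X(A)\ge z\tau\sqrt j)\sim1-\Phi(z)$ for $|A|=j$ and $0\le z=o(j^{1/6})$. So each of these pieces, independently, has $X\ge\tau\sqrt{2aj\log n}$ with probability $n^{-a+o(1)}$. Whp two of them do.

By Lemma 2b their leaves can be made an interval $I$. Its mean exceeds $p_0$ by at least $y=\tau\sqrt{2a\log n/j}$, which tends to zero. The Kullback–Leibler divergence of $P_{p_0+y}$ from $P_{p_0}$ increases in $y$ and is asymptotic to $y^2/(2\tau^2)$. Thus

$$|I|\ge\ell,\qquad X(I)>0,\qquad L(I)\ge(2a-o(1))\log n .$$

The same argument works with the sign reversed. Taking $G=T$ and $a=1-\delta$ proves the bound on $\Lambda$.

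For $K$, take $a=\frac12+\delta$ and $m=\lceil n^{a+\delta}\rceil$. By Lemma 2a, $T$ contains at least $(n-9m)/(36m)$ disjoint pieces with at least $9m$ leaves. Each contains two disjoint pieces with at least $m$ leaves. Using one for a high and one for a low interval shows that each large piece is a trap with probability $1-o(1)$. By Markov's inequality, whp at least half are traps. Lemma 1 gives $K\ge n^{1/2-2\delta-o(1)}$. ∎

### C. Upper bounds and proof of Theorem 2

Let $S_j$ be the score $s_r$ of the first $j$ terms of an infinite null sample, and let $S^*=\sup_{j\ge0}S_j$. For $r\ne p_0$ this walk has negative drift. Spitzer's identity (15) states that $S^*$ is compound Poisson with Lévy measure $\sum_jj^{-1}\mathbf P(S_j\in\cdot)$ on $(0,\infty)$. Hence, for real $\theta$,

$$\log\mathbf Ee^{\theta S^*}=\sum_{j\ge1}\frac{\mathbf Ee^{\theta(S_j)_+}-1}{j}. \tag*{[S5]}$$

Define $\chi\ge0$ by $e^{-\chi}=\mathbf Ee^{S_1/2}$.

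**Lemma 3.** *Let $0<\theta<1$ and $g_j=\mathbf Ee^{\theta(S_j)_+}$. For every $r$, we have $1\le g_j\le2$ and $\sum_j(g_j-1)/j\le-\log(1-\theta)$. If $\theta\ge\frac12$, there is also a constant $C_\theta$, independent of $r$, with*

$$\sum_{i\ge0}\ \max_{2^i\le j<2^{i+1}}(g_j-1)\le C_\theta .$$

*Proof.* The process $e^{S_j}$ is a martingale of mean one. So $g_j\le2$ and $\mathbf P(S^*\ge x)\le e^{-x}$, and Eq. **S5** bounds the first sum.

Next, $g_j-1\le\mathbf E(e^{S_j}-1)_+$. This is a total variation distance, so it is at most $\sqrt{1-e^{-2j\chi}}\le\sqrt{2j\chi}$. Hölder's inequality also gives $g_j-1\le\mathbf Ee^{\theta S_j}\le e^{-2(1-\theta)j\chi}$. Use the first bound when $2^i\chi\le1$ and the second otherwise. ∎

For a leaf $x$ and $1\le b\le M$, let $\Pi(x;b,M)$ be the product of $g_{|B|}$ over the clades $B$ that hang off the path from the root to $x$ and whose parent has size in $(b,M]$. For $1\le b<n$, let $Z_b$ be the set of nodes of size at most $b$ whose parent has size greater than $b$. Their clades partition the leaves.

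**Proposition.** *Let $T$ be deterministic or independent of the responses, with $h(T)\le h_n=n^{o(1)}$ whp. Suppose that for some $\theta\in(0,1)$ and $\gamma\ge0$, uniformly in $r$, $b$ and $M$,*

$$\mathbf E\,\frac1n\sum_x\Pi(x;b,M)\le n^{o(1)}(M/b)^\gamma. \tag*{[S6]}$$

*Put $\kappa=2(1+\gamma)/\theta$. Then for every $\varepsilon>0$, whp:*

*(i) $L(I)\le\kappa\log(n/|I|)+\varepsilon\log n$ for all intervals of all orderings;*

*(ii) $K\le n^{1-1/\kappa+\varepsilon}$.*

*Proof.* It suffices to prove both claims with a constant multiple of $\varepsilon$ in place of $\varepsilon$.

*Step 1: a moment bound.* For $z\in Z_b$, let $V_r(z)$ be $s_r(\mathrm{Off}(z))_+$ plus the sum of $s_r(B)_+$ over the clades $B$ that hang off the path to $z$ and whose parent has size at most $M$. These sets are disjoint, so $\mathbf E[e^{\theta V_r(z)}\mid T]$ is a product of weights $g_j$.

Let $w$ be the parent of $z$. Apart from the factors for $z$ and its sibling, every factor occurs in $\Pi(x;b,M)$ for each leaf $x$ below $w$. The product is therefore at most $(4/b)\sum_{x\in\mathrm{Off}(w)}\Pi(x;b,M)$. Each $w$ has two children and each leaf has at most $h(T)$ proper ancestors, so

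$$\mathbf E\Big[\sum_{z\in Z_b}e^{\theta V_r(z)};\ h(T)\le h_n\Big]\le n^{o(1)}\,\frac nb\Big(\frac Mb\Big)^\gamma. \tag*{[S7]}$$

For $b=1$ and $M=n$ we have $\max_zV_r(z)=R_r(\text{root})$. Markov's inequality and Eq. **S4** give $\Lambda\le C\log n$ whp. From now on we work on this event, on $\Omega$, and on $\{h(T)\le h_n\}$. By Eq. **S1**, every interval $A$ then has $|X(A)|\le\sqrt{2C|A|\log n}$.

*Step 2: coarsening.* Let $I$ be an interval with $J\le|I|<2J$, where $J$ is a power of two. Put $b=\max(1,J/\log n)$, and suppose the last common ancestor $u$ of $I$ has $|u|\le M$. Choose $r$ as in Eq. **S2**. Let $z,z'\in Z_b$ be the nodes whose clades contain the endpoints of $I$.

The part of $I$ outside these two clades is a union of clades counted in $V_r(z)$ or $V_r(z')$. If $b=1$, the endpoints are counted too. If $b>1$, then $A=I\cap\mathrm{Off}(z)$ is an interval with at most $b$ leaves, and

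$$s_r(A)\le\frac{|X(I)|\,|X(A)|}{\tau^2|I|}\le\frac{2C\log n}{\tau^2}\sqrt{\frac bJ}=O(\sqrt{\log n}).$$

The same holds for $z'$. In both cases one of the two nodes, say $z$, satisfies

$$V_r(z)\ge\frac{L(I)}{2(1+\varepsilon)}-O(\sqrt{\log n}). \tag*{[S8]}$$

*Step 3: claim (i).* Take $M=n$. By Eq. **S7** and a union bound over the $O(\log^2n)$ pairs $(J,r)$, whp all the $V_r(z)$ are at most $\frac\kappa2\log(n/J)+\varepsilon\log n$. Now apply Eq. **S8**.

*Step 4: claim (ii).* Call an interval *bad* if it violates Eq. **2** with $t=p_0$. Consider any family of disjoint bad intervals in any ordering. At most $\sqrt n\le n^{1-1/\kappa}$ of them are longer than $\sqrt n$. For $J\le\sqrt n$, put $N=n/J$ and $M=bN^{1/\kappa}$. Members with $J\le|I|<2J$ have $L(I)\ge(1-o(1))\log N$, and they are of two kinds.

A member with $|u|>M$ contains the two adjacent leaves where the children of $u$ meet. Distinct members thus have distinct $u$. There are at most $h_nn/M=n^{o(1)}N^{1-1/\kappa}$ nodes of size greater than $M$.

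A member with $|u|\le M$ meets the clade of some $z\in Z_b$ with $V_r(z)\ge(\frac12-\varepsilon)\log N$, by Eq. **S8**. Since $|z|\le J$, this clade meets at most two members of length at least $J$. By Eq. **S7**, the expected number of such pairs $(z,r)$ is at most

$$n^{o(1)}N^{1+\gamma/\kappa-\theta/2+\varepsilon}=n^{o(1)}N^{1-1/\kappa+\varepsilon}.$$

These bounds do not depend on the ordering. Summing over $J$ and using Markov's inequality, whp every such family has at most $n^{1-1/\kappa+2\varepsilon}$ members.

Now fix an ordering. Repeatedly mark the right endpoint of the bad interval that ends first among those containing no mark. The chosen intervals are disjoint, so at most $n^{1-1/\kappa+2\varepsilon}$ leaves are marked, and every bad interval contains a mark.

Make each marked leaf $i$ active. Give these leaves distinct values $\tilde p_i\ne p_0$ with $L(\{i\};\tilde p_i)\le1$, and put $\tilde p_i=p_0$ elsewhere. An interval on which $\tilde p$ is constant is either a marked leaf or contains no mark. In both cases Eq. **2** holds for large $n$. ∎

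*Proof of Theorem 2.* For $\frac12\le\theta<1$, Lemma 3 gives $\Pi(x;b,M)\le e^{C_\theta W}$. Hence $\mathbf Ee^{\theta R_r(\text{root})}\le2ne^{C_\theta W}$, and whp

$$\max_{r\in\text{grid}}R_r(\text{root})\le(\log n+C_\theta W+2\log\log n)/\theta .$$

With $\theta$ near one, Eq. **S4** gives the upper bound. If $W=o(\log n)$, the Proposition applies with $\gamma=0$ and $\theta$ arbitrarily near one. Together with Theorem 1, this gives both limits.

The lower bound follows from Theorem 1 when $W\le\log n$. Otherwise, take $W$ clades that hang off one path and have sizes in some range $[s,2s)$. There is $c_1>0$ with $\mathbf P(X(B)\ge c_1\sqrt{|B|})\ge c_1$ for every size $|B|$: use the central limit theorem for large sizes and positivity for the finitely many others. Whp this event occurs for $N\ge c_1W/2$ of the clades. Their union is an interval in some ordering, and by Eq. **S1** it has $L\ge c_1^2N/4$. ∎

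### D. Proof of Theorem 3 for β ≠ −1

The clade sizes along the path to a uniformly chosen leaf form a Markov chain. It moves from $m$ to $i$ with probability $2i\pi_m(i)/m$, shedding a clade of size $m-i$. We call it the *tagged chain*. By Stirling's formula, the weights that define $\pi_m(i)$ are of order $(i(m-i))^\beta$.

**Lemma 4.** *Let $\beta>-2$, $2\le M<n$ and $0<\eta<\frac12$. With probability at least $1-C\eta^{\beta+2}$, where $C=C(\beta)$, at least $n/(2M)$ nodes of $Z_M$ have size greater than $\eta M$. Given the tree down to $Z_M$, with its clade sizes, the subtrees at $Z_M$ are independent beta-splitting trees.*

*Proof.* From a state $m>M$, the probabilities of moving to the states $i\le M/2$ are proportional to $i^{\beta+1}$, up to bounded factors. Given the state from which the chain first enters $[1,M]$, it therefore lands in $[1,\eta M]$ with probability $O(\eta^{\beta+2})$. By Markov's inequality, with the stated probability at least half of the leaves lie in clades of $Z_M$ with size in $(\eta M,M]$. The last claim is the branching property. ∎

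**The Case β > −1.** By Theorem 2 it suffices to show that $W/\log n\to0$ in probability. Let $j$ be the size shed from state $m$. As $m\to\infty$, $j/m$ converges in law to $\mathrm{Beta}(\beta+1,\beta+2)$. So for each $t>0$ there is $F<\infty$ with

$$\mathbf E[1-j/m]+e^t\,\mathbf P(j<2m/F)\le1\qquad\text{for all }m>F .$$

Fix $s=2^i$, and count the shed clades with size in $[s,2s)$. While the state exceeds $Fs$, the state multiplied by $e^{t\cdot\text{count}}$ is a supermartingale. Afterward the count can grow by at most $F$. The final count thus satisfies $\mathbf Ee^{t\cdot\text{count}}\le ne^{tF}$. Summing over leaves and over $i$ gives

$$\mathbf Ee^{tW}\le n^2e^{tF}(1+\log_2n).$$

Hence $W\le3t^{-1}\log n$ whp, and $t$ is arbitrary.

**The Case β < −1.** Put $a=-1-\beta\in(0,1)$. Now $\pi_m(j)$ is of order $\min(j,m-j)^\beta$. In a tree with $m$ leaves, always follow the larger child. Each step sheds a single leaf with probability at least some $c>0$, and sheds $O(m^{1-a})$ leaves in expectation. By Markov's inequality and the law of large numbers, for fixed $\eta>0$, the path lasts $\eta m^a$ steps and sheds at least $c\eta m^a/2$ single leaves with probability $1-O(\eta)-o(1)$.

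On the other hand, $h(T)/n^a$ converges in law to a finite limit, by the scaling limit of Haas et al. (18). Since $W\le h(T)$, both $W/n^a$ and its reciprocal are bounded in probability. Theorem 2 gives the claim on $\Lambda$.

If $m\ge n^\varepsilon$, then whp at least $n^{\varepsilon a/2}$ single leaves hang off this path. Split them into an upper and a lower half, and fix a small $c_2>0$. Send to the left the upper ones with $Y_i\ge p_0+c_2$ and the lower ones with $Y_i\le p_0-c_2$. Send all other hanging clades to the right. By Eq. **S1**, whp this creates a high and a low interval, so the tree is a trap.

Lemma 4 with $M=n^\varepsilon\log n$ and $\eta=1/\log n$ now gives $n^{1-\varepsilon-o(1)}$ disjoint traps whp. By Lemma 1, and since $K\le n$ for large $n$, Theorem 3b follows. ∎

### E. Proof of Theorem 3 for β = −1

From state $m$, the tagged chain now sheds size $j<m$ with probability proportional to $1/j$. This is the harmonic descent chain (11, 12).

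**Lemma 5.** *Let $\gamma>0$, and let $g_j\in[1,2]$ be any weights with $\sum_j(g_j-1)/j\le\omega<H(\gamma)$. Then the left side of Eq.* **S6** *is at most $C(M/b)^\gamma$, where $C$ depends only on $\omega$ and $\gamma$.*

*Proof.* By convergence of Riemann sums, there are $\eta\in(0,1)$ and $m_0$ such that

$$\sum_{j<m}\frac{1-\max(1-j/m,\eta)^\gamma}{j}\ge\omega\qquad\text{for }m>m_0 .$$

Put $\varphi(m)=\max(m,\eta b)^\gamma$. For $m>\max(b,m_0)$ we have $\varphi(m-j)/\varphi(m)\le\max(1-j/m,\eta)^\gamma\le1$. Therefore

$$\sum_{j<m}\frac1j\Big(g_j\frac{\varphi(m-j)}{\varphi(m)}-1\Big)\le\sum_{j<m}\frac{g_j-1}{j}-\sum_{j<m}\frac1j\Big(1-\frac{\varphi(m-j)}{\varphi(m)}\Big)\le0 .$$

Start the chain at its first state that is at most $M$, and stop it at its first state that is at most $\max(b,m_0)$. In between, $\varphi$ times the product of the collected weights is a supermartingale. Since $\varphi$ starts at most at $M^\gamma$ and is never below $(\eta b)^\gamma$, the expected product is at most $(M/(\eta b))^\gamma$. The remaining factors contribute at most $2^{m_0}$. ∎

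**Upper Bounds.** Apply Lemma 5 with $\gamma=1$, with $g_j=3/2$ on one dyadic range, and with $g_j=1$ elsewhere. This is allowed because $\omega=\frac12<1=H(1)$. It gives $\mathbf E(3/2)^W=O(n^2\log n)$. So $h(T)=O(\log^2n)$ whp, as is known from ref. 11.

By Lemmas 3 and 5, Eq. **S6** holds whenever $0<\theta<1-e^{-H(\gamma)}$. The Proposition therefore applies with $\kappa$ arbitrarily close to $\kappa_*$, which proves both upper bounds.

**Evidence Along One Lineage.** For the lower bounds, put

$$d=\frac1{\ell\log^2n},\qquad r=p_0\pm d,\qquad D=\lceil d^{-3}\rceil=n^{o(1)}.$$

Following ref. 12, let a clade of size $m$ split after an exponential time of rate $\sum_{j<m}1/j$. The tagged chain $N_t$ then sheds size $j<N_t$ at rate $1/j$. Let $U_t$ be the sum of $s_r(B)_+$ over the clades with $|B|\le D$ shed by time $t$.

Let $\xi$ and $\zeta$ be independent subordinators with

$$\mathbf Ee^{-\gamma\xi_t}=e^{-tH(\gamma)},\qquad\mathbf Ee^{-\lambda\zeta_t}=(1+\lambda)^{-t}.$$

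The first is the known limit for the logarithmic loss of clade size (12). The second is the gamma process.

**Lemma 6.** *For fixed $t$ and any starting sizes $m=m_n\ge D^2$, the pair $(\log(m/N_t),U_t)$ converges in law to $(\xi_t,\zeta_t)$.*

*Proof.* As $d\to0$, $S^*$ converges in law to a standard exponential variable. In the Bernoulli case the steps are $O(d)$, so optional stopping gives $e^{-x-O(d)}\le\mathbf P(S^*\ge x)\le e^{-x}$. In the Gaussian case, $S$ is a Brownian motion with drift $-\frac12$ sampled at spacing $d^2$, and the supremum of that motion is standard exponential.

Fix $\gamma,\lambda>0$. Put $\rho_j=\mathbf Ee^{-\lambda(S_j)_+}$ for $j\le D$, and $\rho_j=1$ otherwise. Since $\chi$ is of order $d^2$, we have $D\chi\to\infty$ and

$$\sum_{j>D}\frac{\mathbf P(S_j>0)}j\le\sum_{j>D}\frac{e^{-j\chi}}j\to0 .$$

So Eq. **S5** with $\theta=-\lambda$ gives $\sum_j(1-\rho_j)/j\to\log(1+\lambda)$.

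The pair $(N,U)$ is Markov because the shed clades are disjoint. Its generator maps $f=(N/m)^\gamma e^{-\lambda U}$ to $-\Psi(N)f$, where

$$\Psi(N)=\sum_{j<N}\frac{1-(1-j/N)^\gamma}{j}+\sum_{j<N}(1-j/N)^\gamma\,\frac{1-\rho_j}{j}.$$

The function $\Psi$ is uniformly bounded. It tends to $H(\gamma)+\log(1+\lambda)$ uniformly over $N\ge D^{3/2}$. For $N<D^{3/2}$ we have $f\le D^{-\gamma/2}\to0$. Thus $u(t)=\mathbf Ef(N_t,U_t)$ satisfies $u(0)=1$ and, uniformly in $t$,

$$u'(t)=-[H(\gamma)+\log(1+\lambda)]\,u(t)+o(1).$$

Hence $u(t)\to e^{-tH(\gamma)}(1+\lambda)^{-t}$. The continuity theorem for Laplace transforms completes the proof. ∎

**The Best Lineage.** We now use the embedded branching process argument from the theory of branching random walks (19).

**Lemma 7.** *For $c<\kappa_*/2$ and $0<a<1$ there is $\delta>0$ with the following property. For large $n$ and $n^a\le m\le n$, a tree with $m$ leaves has $R_r(\mathrm{root})\ge c\log m$ with probability at least $\delta$.*

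*Proof.* The function $\vartheta=1-e^{-H}$ is increasing and strictly concave. So $(1+\gamma)\vartheta'(\gamma)-\vartheta(\gamma)$ is strictly decreasing. It vanishes at the minimizer $\gamma_*$ of Eq. **1**, which exists because the ratio there diverges at $0$ and at $\infty$. In particular $\kappa_*/2=1/\vartheta'(\gamma_*)$.

Choose $0<\gamma<\gamma_*$ with $1/\vartheta'(\gamma)>c$. Put $\theta=\vartheta(\gamma)$, $\mu=H'(\gamma)$ and $\nu=1/(1-\theta)$. Then $\vartheta'(\gamma)=\mu/\nu$, so for small $\varepsilon>0$,

$$(1+\gamma)(\mu-\varepsilon)>\theta(\nu+\varepsilon),\qquad\frac{\nu-\varepsilon}{\mu+\varepsilon}>c .$$

The density $e^{-\gamma\xi_t+\theta\zeta_t}$ has mean one. Under the tilted law $\mathbf Q$, the two processes are subordinators with mean rates $\mu$ and $\nu$. Let $E_t=\{|\xi_t-\mu t|<\varepsilon t,\ |\zeta_t-\nu t|<\varepsilon t\}$. By the law of large numbers, as $t\to\infty$,

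$$\mathbf E[e^{\xi_t};E_t]\ge\mathbf Q(E_t)\,e^{t[(1+\gamma)(\mu-\varepsilon)-\theta(\nu+\varepsilon)]}\to\infty .$$

Fix $t$ for which the left side exceeds 3, and put $F=e^{(\mu+\varepsilon)t}$.

Define the *offspring* of a clade of size $m'$ as its subclades alive after time $t$ that have size greater than $m'/F$ and whose lineage collected $U_t>(\nu-\varepsilon)t$. There are at most $F$ of them. The tagged leaf picks a subclade with probability proportional to its size, so their expected number is

$$\mathbf E\big[m'/N_t;\ N_t>m'/F,\ U_t>(\nu-\varepsilon)t\big].$$

By Lemma 6 and the portmanteau theorem, this is at least 2 for large $n$, uniformly in $m'\ge D^2$.

Such offspring have more than $D$ leaves, so they are disjoint from all clades whose responses have been examined. Given the past, their subtrees and responses are therefore independent fresh copies.

Put $k=\lfloor\log(m/D^2)/\log F\rfloor$. All individuals up to generation $k$ have size at least $D^2$. We show by backward induction that each has a descendant in generation $k$ with probability at least $\delta=1/F$. This is trivial in generation $k$. An earlier individual with a random number $O\le F$ of offspring has such a descendant with probability at least

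$$\mathbf E[1-(1-\delta)^O]\ge\mathbf E[\delta O/2]\ge\delta .$$

A lineage that reaches generation $k$ gives $R_r(\text{root})\ge k(\nu-\varepsilon)t$. Since $\log D=o(\log m)$, this exceeds $c\log m$ for large $n$. ∎

**Lower Bound for Λ.** Apply Lemma 4 with $M=n^{1-\varepsilon}$ and $\eta=1/\log n$. Whp it gives at least $n^\varepsilon/2$ conditionally independent subtrees with at least $n^{1-2\varepsilon}$ leaves each. By Lemma 7, whp two of them have $R_r\ge c(1-2\varepsilon)\log n$. Joining their segments gives $\Lambda\ge2c(1-2\varepsilon)\log n$, where $c<\kappa_*/2$ and $\varepsilon>0$ are arbitrary.

**Lower Bound for K.** Fix $1/\kappa_*<a<1$, and choose $c<\kappa_*/2$ with $2ca>1$. By Eq. **S1**, if $s_r(I)\ge1$ then $X(I)$ has the sign of $r-p_0$. On $\Omega$ it also follows that $|I|\ge\tau^2\ell\log n\ge\ell$. Since $\Omega$ holds whp, we may ignore the length requirement in the definition of a trap.

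Consider a subtree with $m\ge n^a\log n$ leaves. Apply Lemma 4 to it, with $M=m/8$ and a small constant $\eta$. With probability at least $\frac12$, this gives four disjoint, conditionally independent subtrees with at least $n^a$ leaves each.

Pair the two whose last common ancestor $u$ is deepest. The other two, and the path between them, lie outside $T(u)$. Both pairs can therefore be joined in the same ordering. Apply Lemma 7 with $r=p_0+d$ to the first pair and with $r=p_0-d$ to the second. With conditional probability at least $\delta^4$, we obtain two intervals of opposite sign with $L\ge2ca\log n$. The subtree is thus a trap with probability at least $\delta^4/2$.

Finally, apply Lemma 4 to $T$ with $M=n^a\log^2n$ and $\eta=1/\log n$. Whp it gives at least $n^{1-a-o(1)}$ conditionally independent subtrees of this kind, and whp at least a fixed positive fraction of them are traps. Lemma 1 gives $K\ge n^{1-a-o(1)}$. Letting $a\downarrow1/\kappa_*$ completes the proof of Theorem 3. ∎

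### F. Proof of the Corollary

For each value $t$ of $p$, extend the responses on $\{i:p_i=t\}$ by fresh variables to an independent $P_t$ sample on all leaves. We have verified the hypotheses of the Proposition with constants arbitrarily close to $\kappa$, conditionally on the tree when $\beta>-1$. Apply its part (i) to each of these finitely many samples. Whp the true $p$ then satisfies the new constraint in every ordering, so $\hat k^\sigma\le k(p)$ for all $\sigma$.

For the converse, define high and low intervals using the condition $L(I)>\kappa'\log n$. Lemma 1 is unchanged. The trap constructions in sections B and E apply with any $a\in(\kappa'/\kappa,1)$, taking $\delta$ small in section B and $c$ near $\kappa_*/2$ in section E. Whp they give at least a positive power of $n$ disjoint traps. ∎
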